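# On the Sparse Recovery Threshold of Zero-Padded DFT Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a sparse signal that is padded with zeros, transformed by an FFT, and observed at randomly selected outputs. The measurement matrix consists of random rows and *consecutive* columns of a DFT matrix. It has been modeled by a truncated Haar matrix, which has the same $\ell_1$ recovery threshold as an i.i.d. Gaussian matrix. We prove that the zero-padded matrix has a strictly worse threshold. This holds for almost every pair of measurement and padding ratios. It holds for every measurement ratio if the padding is heavy enough, or if the frequencies are drawn from the whole unit circle. On an interval of sparsity levels where Gaussian measurements give stable recovery, LASSO then has an error floor for every regularization parameter and noise level. The cause is that zero-padding makes the leverage scores of the columns unequal, although all entries have the same modulus.

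## I. Introduction

In compressive sensing, a sparse vector $x^0\in\mathbb C^n$ is estimated from $m<n$ observations $y=Ax^0+\sigma_0w$. A standard estimator is the LASSO,

$$\hat x\in\arg\min_x\Big\{\frac1\lambda\|y-Ax\|^2+\|x\|_1\Big\}.\tag{1}$$

Its noiseless counterpart, basis pursuit (BP), minimizes $\|x\|_1$ subject to $Ax=y$.

For Gaussian $A$, BP has a sharp sparsity–undersampling threshold, which many other matrices are observed to share [2], [3]. Universality has been proved for regularized regression with nearly deterministic matrices [4]. Recently, Chen et al. [5] proved that random rows of a *full* DFT matrix attain the Gaussian threshold exactly.

Wen et al. [1] pointed out that applications often use only some of the DFT columns. A signal is zero-padded to fit an available FFT size, and an OFDM channel response is shorter than the number of subcarriers. They called such matrices Type-B and analyzed a truncated Haar model by the replica method, with experiments on randomly selected DFT columns. They found that Type-B matrices are at least as good as Gaussian ones, and approach them as the fraction of retained columns tends to zero.

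In both applications, however, the retained columns are consecutive. We therefore ask: *does it matter where the zeros are placed?* The signal is i.i.d., the rows are random and the coherence tends to zero, so one might expect that it does not.

Earlier work does not decide the question. Rauhut [6] proved recovery of $k$-sparse trigonometric polynomials from $O(k\log n)$ random samples, which does not locate the threshold. Random Vandermonde matrices have a non-Gaussian spectrum [7], [8], but BP depends only on the null space. Departures from the Gaussian threshold have been predicted for correlated columns [9] and found at finite size for anisotropic sampling [10]. The closest work is [5]. Its sufficient condition requires the row-space projection to have an almost constant diagonal, and it gives a direct sum with some fully observed coordinates for which the Gaussian threshold fails.

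Our contributions are as follows.

- We prove that zero-padded DFT matrices, and the continuous sampling model of [6], have strictly worse thresholds than Gaussian matrices.
- For a class of matrices containing these, we bound the loss from below in terms of the variance of the leverage scores.
- We prove that this variance does not vanish under zero-padding.

Section II formulates the problem, Section III gives the results, Section IV discusses them, and Section V concludes. The propositions are proved in the appendices.

*Notations*—Indices run from $0$ to $n-1$, and $x\in\mathbb C^n$ is identified with the polynomial $x(z)=\sum_tx_tz^t$. We write $\delta_t$ for a coordinate vector, $\mathbf 1$ for the all-one vector, $S$ for the cyclic shift $\delta_t\mapsto\delta_{t+1}$, and $\|\cdot\|_F$ for the Frobenius norm. The variable $\gamma$ is standard complex Gaussian. Constants $c,C>0$ do not depend on the dimension, and "w.h.p." means with probability tending to one.

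## II. Problem Formulation

For a set $\Omega$ of $m$ points on the unit circle, called nodes, let

$$A=[\zeta^t]_{\zeta\in\Omega,\ 0\le t<n},\qquad m/n\to\alpha\in(0,1).$$

The normalization of $A$ plays no role. We consider two models.

- **On-grid:** $\Omega$ is a uniformly random $m$-subset of the $N$th roots of unity, and $n/N\to\mu\in(0,1)$. This is the zero-padded $N$-point DFT.
- **Off-grid:** the nodes are i.i.d. and uniform on the circle. This is the limit of unlimited padding.

As in [1], the signal is independent of $A$, with i.i.d. entries that are standard complex Gaussian with probability $\rho$ and zero otherwise. The Gaussian threshold [3], [5] is

$$\alpha_G(\rho)=\min_{\tau\ge0}\Psi(\tau),\qquad \Psi(\tau)=\rho(1+\tau^2)+(1-\rho)\,\mathbb E(|\gamma|-\tau)_+^2 .\tag{2}$$

It is a continuous increasing bijection of $(0,1)$, whose inverse we denote by $\rho_G$. With Gaussian measurements, BP succeeds w.h.p. if $\rho<\rho_G(\alpha)$. The same holds for the Haar model of [1], whose null space is also uniformly distributed.

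Let $P$ be the orthogonal projection onto $\ker A$. The numbers $1-P_{tt}$ are the *leverage scores*, and their average is $m/n$.

## III. Analytical Results

**Theorem 1.** *There is a relatively closed set $\mathcal E\subset(0,1)^2$ of Lebesgue measure zero with the following properties.*

1. *For every $\alpha$, we have $(\alpha,\mu)\notin\mathcal E$ for all sufficiently small $\mu$.*
2. *Consider the on-grid model with $(\alpha,\mu)\notin\mathcal E$, or the off-grid model with any $\alpha\in(0,1)$. There is $\rho_0<\rho_G(\alpha)$ such that, for each $\rho\in(\rho_0,1)$ and some $c>0$, w.h.p.*
$$n^{-1}\|\hat x-x^0\|^2\ge c$$
*for every solution $\hat x$ of BP or of (1), simultaneously for all $\lambda>0$ and all $y\in\mathbb C^m$.*

We first describe the mechanism. Recovery requires a subgradient of $\|\cdot\|_1$ at $x^0$ that lies in the row space. Each coordinate of this subgradient uses at least $\alpha_G$ dimensions of the row space. If $\alpha$ is close to $\alpha_G$, nothing can be wasted, and the leverage scores must be almost equal. Consecutive columns, however, have two ends, and we show that these make the scores unequal on a positive fraction of the coordinates.

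**Definition 1.** A sequence of $n\times n$ matrices $W$ with bounded operator norms is *slow* if

$$\lim_{\varepsilon\to0}\limsup_n\max_{0\le j\le\varepsilon n}n^{-1}\|S^jWS^{-j}-W\|_F^2=0 .$$

A sequence of orthogonal projections $P$ is *admissible* if it is slow and every finite product $W$ of copies of $P$ and slow diagonal matrices satisfies $\sum_{s\ne t}|W_{st}|^4=o(n)$.

**Proposition 1.** *There is a constant $C_\rho$, locally bounded in $\rho\in(0,1)$, with the following property. Let $P$ be deterministic and admissible, with rank $(1-\alpha+o(1))n$ and*

$$\liminf_n\ n^{-1}\sum_t(P_{tt}-1+\alpha)^2\ge V\ge0 .$$

*If $\kappa\in(0,1]$ and*

$$\alpha-\alpha_G(\rho)+C_\rho\sqrt\kappa<V^2/C_\rho ,\tag{3}$$

*then w.h.p. $\|Pu\|^2>\kappa n$ for every $u\in\partial\|x^0\|_1$.*

*Proof:* See Appendix A. ∎

**Proposition 2.** *In both models, every subsequence has a further subsequence along which, almost surely, $P$ is admissible and $\sum_t(P_{tt}-\mathbb EP_{tt})^2=o(n)$.*

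*Proof:* See Appendix B. ∎

**Proposition 3.** *There is a relatively closed null set $\mathcal E$ satisfying part 1 of Theorem 1 such that, in the cases listed in part 2,*

$$\liminf_n\ n^{-1}\sum_t(\mathbb EP_{tt}-1+\alpha)^2>0 .$$

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* Let $V>0$ be the lower limit in Proposition 3. By continuity of $\alpha_G$, there is $\rho_0<\rho_G(\alpha)$ such that each $\rho\in(\rho_0,1)$ satisfies (3) for some $\kappa>0$. Condition on $A$ and apply Propositions 1 and 2 along subsequences. This shows that w.h.p. $\|Pu\|^2>\kappa n$ for all $u\in\partial\|x^0\|_1$.

Every solution $\hat x$ has a subgradient $\hat u\in\partial\|\hat x\|_1$ with $P\hat u=0$. Put $u_t=x_t^0/|x^0_t|$ on the support of $x^0$ and $u_t=\hat u_t$ elsewhere. On the support,

$$|u_t-\hat u_t|\le2\min\{1,\ |\hat x_t-x^0_t|/|x_t^0|\}.$$

Hence, for every $\eta>0$,

$$\kappa n<\|u-\hat u\|^2\le4\,\#\{t:0<|x^0_t|<\eta\}+4\eta^{-2}\|\hat x-x^0\|^2 .$$

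The count is at most $\eta^2n$ w.h.p. Taking $\eta^2=\kappa/8$ gives the claim with $c=\kappa^2/64$. ∎

## IV. Discussions

### A. Comparison with Gaussian Matrices

**Corollary 1.** *In the setting of Theorem 1, let $\rho\in(\rho_0,\rho_G(\alpha))$ and let $w$ be standard Gaussian. With i.i.d. Gaussian entries of variance $1/n$ and $\lambda=\sigma_0$, the mean squared error of LASSO is at most $C\sigma_0^2$ w.h.p. With the zero-padded matrix it is at least $c$ w.h.p., for every $\lambda$. Neither constant depends on $\sigma_0$.*

*Proof:* Only the Gaussian bound remains. By [5, Theorem 1 and Proposition 4], w.h.p. $\|x^0+h\|_1-\|x^0\|_1\ge c\|h\|_1$ for all $h\in\ker A$. Write $\hat x-x^0=h_0+h_1$ with $h_0\in\ker A$ and $h_1\perp\ker A$. Comparing objective values gives

$$\sigma_0^{-1}\|\sigma_0w-Ah_1\|^2+c\|h_0\|_1\le\sigma_0\|w\|^2+\sqrt n\,\|h_1\| .$$

The smallest singular value of $A$ is bounded below w.h.p., so $\|h_1\|\le C\sigma_0\sqrt n$ and $\|h_0\|_1\le C\sigma_0n$. Kashin's theorem for a random subspace gives $\|h_0\|\le C\|h_0\|_1/\sqrt n$. ∎

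Thus, at these sparsity levels and high SNR, the ordering found in [1] for the Haar model is reversed for the zero-padded matrix.

### B. Scope of the Result

Theorem 1 depends only on $\ker A$, so no reweighting or orthonormalization of the rows removes the loss. The signal law is invariant under permutations and phase changes, so scrambling the signal *before* padding does not remove it either. The experiments of [1] correspond to scrambling *after* padding.

We prove that the gap is positive but do not compute it, and it may be numerically small. We also do not know whether $\mathcal E$ is empty.

## V. Conclusion

The position of the padded zeros matters. Random rows of a full DFT attain the Gaussian threshold, whereas their restrictions to consecutive columns do not, outside a null set of parameters. Off-grid random sampling misses that threshold at every measurement ratio. Determining the exact threshold of these matrices remains open.

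## Appendix A: Proof of Proposition 1

The decomposition below uses the divergence-free idea of orthogonal AMP [11]. The centering of alternating products follows freeness over the diagonal [12], and the normal approximation follows [13], [14]. The tools (T1)–(T5) are stated in Appendix D.

Let $g$ be standard Gaussian in $\mathbb C^n$, and choose $\theta$ with $\Pr(|g_t|>\theta)=\rho$. Let $B_t=\{g_t/|g_t|\}$ if $|g_t|>\theta$, and let $B_t$ be the closed unit disc otherwise. Then $B=\prod_tB_t$ has the law of $\partial\|x^0\|_1$. For $\gamma$ independent of $g$,

$$\Psi(\tau)=\mathbb E\operatorname{dist}^2(\gamma,\tau B_t).$$

### A.1 Decomposition of Iterates

Let $\mathcal A$ be the algebra generated by $P$ and the slow diagonal matrices. Its members are slow, and it contains their adjoints and diagonal parts.

Call $F:\mathbb C^k\to\mathbb C$ *smooth* if its real derivatives of each positive order are bounded and $F(e^{i\phi}y)=e^{i\phi}F(y)$. An *iterate* is a vector obtained from $g$ by a fixed number of multiplications by members of $\mathcal A$ and coordinatewise applications of smooth maps. Iterates are Lipschitz in $g$ and have mean zero by phase symmetry. By (T1), their covariance matrices and the moments of their coordinates are bounded.

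**Lemma 1.** *Every iterate $u$ is a sum of iterates $z+e$ such that:*

1. *The off-diagonal part of $\mathbb Eee^H$ has squared Frobenius norm $o(n)$.*
2. *Uniformly outside a set of $o(n)$ indices, $\mathbb Ee_t\bar z_t\to0$ and the law of $(g_t,z_t)$ approaches that of $(g_t,\sigma_t\gamma)$. Here $\sigma_t^2=\mathbb E|z_t|^2$, and $\gamma$ is independent of $g_t$.*

*Proof:* Regard Jacobians as $n\times n$ arrays of real $2\times2$ blocks. Fix $r\in[0,1]$ and put $g^r=rg+\sqrt{1-r^2}\,g'$, where $g'$ is an independent copy of $g$.

*Step 1: multipliers.* Consider the block-diagonal matrices of first partial derivatives of smooth maps, evaluated at iterates of $g$ or $g^r$. A *multiplier* is an element of the algebra generated by these matrices, their transposes and the slow diagonal matrices. It is bounded in operator norm and Lipschitz in $(g,g')$ for the Frobenius norm.

The mean of a multiplier belongs to $\mathcal A$. Indeed, its blocks commute with rotations by phase symmetry, so they are complex scalars. The law of $(g,g')$ is shift invariant, so shifting the mean by $j$ amounts to replacing every deterministic matrix $W$ in its construction by $\tilde W=S^jWS^{-j}$. For an iterate $v$,

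$$\mathbb E\|(W-\tilde W)v\|^2\le C\|W-\tilde W\|_F^2 .$$

Induction over the construction now shows that the mean is slow.

*Step 2: two estimates.* Call a bounded random matrix $X$ *diffuse* if $\mathbb E\sum_{s,t}|X_{st}|^4=o(n)$. Multiplication by a multiplier preserves this property.

Let $X$ be a product of members of $\mathcal A$ and multipliers $D_i$, and write $X=X_i'D_iX_i''$. Suppose that every prefix $X_i'$ is diffuse. We claim that, for every centered multiplier $D$,

$$X-\mathbb EX\ \text{ is diffuse},\qquad\|\mathbb E[DX]\|_F^2=o(n).\tag{4}$$

The Lipschitz property gives $|\nabla X_{st}|^2\le C\sum_{i,l}|X'_{i,sl}|^2|X''_{i,lt}|^2$. By (T1) and Cauchy–Schwarz,

$$\mathbb E|X_{st}-\mathbb EX_{st}|^4\le C\,\mathbb E\sum_{i,l}|X'_{i,sl}|^4|X''_{i,lt}|^2 .$$

Summing over $s,t$ proves the first claim.

For the second, apply (T2) to the components of $D_{ss}$ and $X_{st}$. Componentwise, $\mathbb E[DX]$ is then a finite sum of averages of matrices $(H\circ X_i')X_i''$. Here $\circ$ is the entrywise product, and $H_{sl}=\langle\nabla D_{ss},\nabla D_{i,ll}\rangle$ with the gradients taken at the two points in (T2). The matrix $H$ has bounded operator norm, so

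$$\mathbb E\|H\circ X_i'\|_F^2\le(Cn)^{1/2}\Big(\mathbb E\sum_{s,l}|X'_{i,sl}|^4\Big)^{1/2}=o(n).$$

*Step 3: chains.* A *chain* is a product $M_1D_1M_2\cdots D_{k-1}M_k$, $k\geq1$, in which the $M_i\in\mathcal A$ have zero diagonal and the $D_i$ are centered multipliers. Every chain is diffuse. For $k=1$ this is admissibility. For $k>1$, write the chain as $M_1D_1Y$. By induction and (4), both its fluctuation and its mean $M_1\mathbb E[D_1Y]$ are diffuse.

For chains $X,Y$ and a multiplier $D$, we have a finite expansion

$$XDY^T=\Lambda+\sum X'D'+\sum D''X'',\tag{5}$$

where $\Lambda$ is deterministic and diagonal, $X',X''$ are chains, and $D',D''$ are multipliers. To see this, split $D$ into its centered part, which gives a chain, and its mean. The mean merges with its two neighbors into a member of $\mathcal A$, whose off-diagonal part gives another chain. Its diagonal part merges with the adjacent multipliers, and we repeat until one side is exhausted.

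*Step 4: the decomposition.* We define fields and residuals recursively. A *field* is a finite, possibly empty, sum $\sum_aM_ae^a$, where the $M_a\in\mathcal A$ have zero diagonal and the $e^a$ are residuals. A *residual* is an iterate with Jacobian

$$D_0+\sum_{b\ge1}D_b\nabla z^b,\tag{6}$$

where the $z^b$ are earlier fields, the $D_b$ are multipliers, and $\mathbb ED_b=0$ for $b\ge1$. The Jacobian of a field is therefore a sum of terms $XD$, with $X$ a chain.

If an iterate $u$ has a Jacobian of the form (6) without the centering condition, then $z=\sum_{b\geq1}(\mathbb ED_b)z^b$ is a field and $e=u-z$ is a residual.

Every iterate has such a Jacobian. This is clear for $g$, and smooth maps preserve it by the chain rule. For $M\in\mathcal A$, the vector $M(z+e)$ is a sum of terms $M'e'$ with $M'\in\mathcal A$ and $e'$ a residual. The diagonal part of $M'$ preserves the form (6), and its off-diagonal part produces a field.

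*Step 5: conclusion.* By (T2), the real covariance of $e$ is $\int_0^1\mathbb E[\nabla e(g)\nabla e(g^r)^T]\,dr$. Expand it using (5) and (6). Each term is block diagonal or, up to transposition, has the form $DXD'$ with $D$ centered and $X$ a chain. Part 1 follows from (4) and dominated convergence in $r$.

By (5), for any two fields, $\nabla z^b(g)\nabla z(g^r)^T$ is a deterministic diagonal matrix plus a diffuse matrix. The diagonal entries of a diffuse matrix are small on average. As the $D_b$ of a residual are centered, (T2) gives $\sum_t|\mathbb Ee_t\bar z_t|=o(n)$.

Finally, let $J_t$ be the Jacobian of $(g_t,z_t)$. By (T2), $\int_0^1J_t(g^r)J_t(g)^Tdr$ is a Stein kernel for this vector. On average over $t$, it is $L^1$-close to a deterministic matrix whose cross blocks vanish. Now (T3) and phase symmetry give part 2. ∎

### A.2 The Rank Argument

Suppose that $\min_{u\in B}\|Pu\|^2\le\kappa n$ with probability at least $p>0$ along a subsequence. Put $Q=I-P$, and let $\Pi_B$ be the projection onto $B$. The projected gradient iteration $u^{i+1}=\Pi_B(Qu^i)$, $u^0=0$, satisfies the standard bound

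$$\|Pu^i\|^2\le\min_{u\in B}\|Pu\|^2+n/i.$$

Take $i=\lceil1/\kappa\rceil$. Replace the coordinate projection by the smooth map

$$(g_t,y)\mapsto\chi(|g_t|)\,g_t/|g_t|+(1-\chi(|g_t|))\,h(y).$$

Here $h$ is a radial mollification of the projection onto the disc, and $\chi$ rises from $0$ to $1$ just below $\theta$. Since $\Pi_B$ is nonexpansive, we obtain an iterate $u\in B$ with $\mathbb E\|u-u^i\|^2\le p\kappa n/2$.

Thus $\|Pu\|\le(1+\sqrt2)\sqrt{\kappa n}$ with probability at least $p/2$. By (T1), $\|Pu\|$ has bounded variance, so for large $n$

$$\mathbb E\|Pu\|^2\le6\kappa n .\tag{7}$$

Decompose $u=z+e$ by Lemma 1 and set

$$v_t=\mathbb E|u_t|^2\in[\rho,1],\qquad\psi_t=1-\sigma_t^2/v_t,\qquad\tau_t=\sigma_t/v_t .$$

The following coordinatewise relations hold outside $o(n)$ indices. The remaining indices contribute $o(n)$ to every sum.

We have $\mathbb Eu_t\bar z_t=\sigma_t^2+o(1)$ and $\mathbb E|e_t|^2=\psi_tv_t+o(1)$. Since $u_t\in B_t$,

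$$\sigma_t^2\psi_t+o(1)=\mathbb E|z_t-\sigma_t\tau_tu_t|^2\ge\sigma_t^2\Psi(\tau_t)-o(1).$$

If $\sigma_t$ is small, both $\psi_t$ and $\Psi(\tau_t)$ are close to $1$. Otherwise we may divide by $\sigma_t^2$. Let $\tau_*>0$ be the minimizer in (2). Strong convexity gives

$$\psi_t\ge\Psi(\tau_t)-o(1)\ge\alpha_G+\rho(\tau_t-\tau_*)^2-o(1).\tag{8}$$

Let $\Sigma=\mathbb Eee^H$, let $\tilde e=\Sigma^{-1/2}e$ with the pseudo-inverse, and put $Y=\mathbb Eu\tilde e^H$. For positive semidefinite matrices, the Powers–Størmer inequality bounds $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$ by the trace norm of $\Sigma-\Sigma'$. Taking $\Sigma'=\operatorname{diag}\Sigma$ and using Lemma 1 gives

$$\mathbb E\sum_t|e_t-\Sigma_{tt}^{1/2}\tilde e_t|^2=o(n).$$

By (8), $\Sigma_{tt}$ is bounded below. Together with Bessel's inequality and (7), this yields

$$Y_{tt}=\sqrt{\psi_tv_t}+o(1),\qquad\sum_s|Y_{ts}|^2\le v_t,\qquad\|PY\|_F^2\le6\kappa n .\tag{9}$$

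From here on, constants depend only on $\rho$, in a locally bounded way. Let $\Lambda=\operatorname{diag}\sqrt{(\psi_t)_+/v_t}$. By (9),

$$\|I-\Lambda Y\|_F^2\le n-\sum_t\psi_t+o(n).$$

On the other hand, $\|I-\Lambda QY\|_F^2\ge n-\operatorname{rank}Q$. Hence $n^{-1}\sum_t\psi_t\le\alpha+C\sqrt\kappa+o(1)$.

Put $\Delta=\alpha-\alpha_G+(C+1)\sqrt\kappa$. By (8), $\Delta\ge\sqrt\kappa$, and for large $n$

$$\frac1n\sum_t|\psi_t-\alpha_G|\le\Delta,\qquad\frac1n\sum_t(\tau_t-\tau_*)^2\le\frac\Delta\rho .$$

We show that $V\le C\sqrt\Delta$. As $V\le1$, we may assume $\Delta\le1$. The identity $\tau_t^2v_t=1-\psi_t$ gives

$$\frac1n\sum_t|v_t-v_*|\le C\sqrt\Delta,\qquad v_*=(1-\alpha_G)/\tau_*^2.$$

For the scalar $\lambda_*=\sqrt{\alpha_G/v_*}$, (9) now implies

$$\|P-\lambda_*PY\|_F^2+\|Q-\lambda_*QY\|_F^2=\|I-\lambda_*Y\|_F^2\le(1-\alpha_G+C\sqrt\Delta)n .$$

The first term is at least $(1-\alpha-C\sqrt\kappa)n$. Using (9) once more, we obtain $\|Q-\lambda_*Y\|_F^2\le C\sqrt\Delta\,n$.

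Also $\sum_t|\lambda_*Y_{tt}-\alpha_G|^2\le C\sqrt\Delta\,n$ and $|\alpha-\alpha_G|\le C\Delta$. Comparing diagonals gives $V\le C\sqrt\Delta$, which contradicts (3) when $C_\rho$ is large enough. ∎

## Appendix B: Proof of Proposition 2

### B.1 Preliminaries

Adding or deleting a node or a last column changes $P$ by a projection of rank at most one. Hence $o(n)$ such changes do not affect Propositions 2 and 3, and we may use the following independent versions of the models.

Put $\omega=e^{2\pi i/N}$, $n=\lfloor\mu N\rfloor$ and $\nu=\alpha\mu$. On the grid, each $\omega^j$ is a node independently with probability $\nu$. Off the grid, $\Omega$ is a uniform Poisson process of mean $\nu N$, and $N$ and $\mu$ are auxiliary. In both cases, the restrictions of $\Omega$ to the $N$ equal arcs $I_j$ centered at $\omega^j$ are independent.

Rotating the nodes shows that

$$P\ \overset{d}{=}\ UPU^H,\qquad U=\operatorname{diag}(\omega^t).\tag{10}$$

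This holds jointly with the matrices $T_L$ defined below.

All estimates are uniform on a rectangle $[\mu_1,\mu_2]\times[\nu_1,\nu_2]$ with $0<\nu_1<\nu_2<\mu_1<\mu_2<1$. The event $|\Omega|>m_+:=(\nu_2+\mu_1)N/2$ has exponentially small probability, and we set all logarithms to zero on it. We write $\mathbb E'$ for expectation given $1\notin\Omega$, and put

$$k=P\mathbf 1,\qquad K=\|k\|^2,\qquad a=P\delta_0/\sqrt{P_{00}} ,$$

with $a=0$ if $P=0$.

The null space is invariant under $x\mapsto x^\sharp$, where $x_t^\sharp=\bar x_{n-1-t}$. Moreover, $S$ maps the null vectors with $x_{n-1}=0$ onto those with $x_0=0$. Therefore

$$P-aa^H=S\big(P-a^\sharp a^{\sharp H}\big)S^H .\tag{11}$$

This is the classical Christoffel–Darboux identity [15]. The matrix in parentheses is the projection $P^{(n-1)}$ for $n-1$ columns, extended by zeros.

**Lemma 2.** *We have $\mathbb E'\log^2(N/K)\le C$. Off the grid, this also holds conditionally on $|\Omega|=j$, for every $j\le m_+$.*

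*Proof:* We use a product of Ingham type. Let $d_l=\lceil c_1Nl^{-4/3}\rceil$ and

$$q(z)=\prod_{\zeta\in\Omega}\frac{z-\zeta}{1-\zeta},\qquad h(z)=\prod_{l\ge1}\frac{1+z+\dots+z^{d_l-1}}{d_l}.$$

For small $c_1$, the polynomial $qh$ has degree less than $n$. It is a null vector with value $1$ at $1$, so

$$N/K\le N\|qh\|^2=\sum_{-N/2<s\le N/2}|q(\omega^s)h(\omega^s)|^2 .$$

At $\omega^s$, every factor of $h$ has modulus at most $1$, and those with $l\le(c_1|s|)^{3/4}$ have modulus at most $1/2$. Thus $|h(\omega^s)|\le2e^{-2c|s|^{3/4}}$.

For $s\ne0$ we have $|q(\omega^s)|\le e^{X_s}$, where

$$X_s=\sum_{\zeta\in\Omega\setminus\{\omega^s\}}\log\frac{|\omega^s-\zeta|}{|1-\zeta|}.$$

The reflection $\zeta\mapsto\omega^s/\zeta$ shows that $X_s$ is centered. A summand has modulus at most $\log(1+C|s|/d)$, where $d$ is the distance from $\zeta$ to $\{1,\omega^s\}$ in grid units. For $p\ge2$, the $p$th power of this bound has sum and integral $O(|s|)$.

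Rosenthal's inequality therefore gives $\mathbb E'X_s^{12}\le C|s|^6$, both for Bernoulli nodes and for $j\le m_+$ i.i.d. nodes. Finally,

$$0\le\log(N/K)\le C+2\max_{s\neq0}\big(X_s-c|s|^{3/4}\big)_+ .$$

The second moment of the maximum is at most $C\sum_{s\neq0}|s|^{6-15/2}<\infty$. ∎

### B.2 Regularization

Let $T=A^HA/N$. For an integer $L\ge1$, define $T_L$ in the same way after discarding the nodes of every arc that contains more than $L$ nodes. Put $R_L=(I+LT_L)^{-1}$, so that $P\le R_L\le I$.

**Lemma 3.** *For fixed $L$, the norm $\|T_L\|$ is bounded. Let $W$ be a product of a fixed number of copies of $T_L$ and coordinate projections onto intervals. Then $\mathbb EW$ is diagonal, the polynomials $W\delta_t$ are bounded in $L^8$ of the circle, and*

$$\mathbb E|W_{st}-\mathbb EW_{st}|^4\le CN^{-2}.$$

*Proof:* We have $y^HT_Lx=N^{-1}\sum\overline{y(\zeta)}x(\zeta)$, summed over the retained nodes. By (T4), (T5) and Hölder's inequality, every factor of $W$ is bounded on $L^p$ for $1<p<\infty$. The mean is diagonal by (10).

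Resampling the arc $I_j$ changes $W_{st}$ by a bounded number of terms, each at most $2LN^{-1}\sup_{I_j}|x|\sup_{I_j}|y|$. Here $x$ and $y$ are columns of similar products, one for the original nodes and one for the resampled nodes. By (T5) with $p=8$, the fourth moments of these changes sum over $j$ to $O(N^{-3})$. Burkholder's inequality for the martingale that exposes the arcs bounds the fourth central moment by $CN$ times this sum. ∎

**Lemma 4.** *There are numbers $\eta_L\to0$ such that, for large $N$,*

$$\mathbb E\operatorname{tr}(R_L-P)\le\eta_LN,\qquad\sum_n\mathbb E\log\frac{[R_L]_{00}}{P_{00}}\le\eta_LN,\qquad\sum_n\mathbb E\log\frac1{P_{00}}\le CN ,$$

*where the sums run over $\lfloor\mu_1N\rfloor\le n\le\mu_2N$.*

*Proof:* Let $G=AA^H/N$. Its inverse has diagonal entries $N/K_\zeta$, where $K_\zeta$ is the squared distance of row $\zeta$ from the span of the other rows. Hadamard's inequality gives

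$$H_L:=\log\det(I+(LG)^{-1})\le\sum_{\zeta\in\Omega}\log\Big(1+\frac N{LK_\zeta}\Big).$$

Given a node at $\zeta$, the variable $K_\zeta$ has the law of $K$ under $\mathbb E'$. Thus $\mathbb EH_L/N\to0$ as $L\to\infty$, uniformly in $N$, by Lemma 2. The same argument gives $0\le-\mathbb E\log\det G\le CN$.

Let $b$ be the number of discarded nodes. It is zero on the grid, and $\mathbb Eb\,\log(1+L)/N\to0$ by the Poisson tail off the grid. Since $1/(1+x)\le\log(1+1/x)$, we have $\operatorname{tr}(R_L-P)\le b+H_L$ when $|\Omega|\le m_+$. This proves the first bound.

Next, $\Lambda_n=\log\det(I+LT_L)-\log\det(LG)$ satisfies $|\Lambda_n|\le b\log(1+L)+H_L$. The Toeplitz structure and the determinant formula for a rank-one update give

$$P_{00}=\frac{\det G^{(n-1)}}{\det G^{(n)}},\qquad[R_L]_{00}=\frac{\det(I+LT_L^{(n-1)})}{\det(I+LT_L^{(n)})}.$$

In particular $\log([R_L]_{00}/P_{00})=\Lambda_{n-1}-\Lambda_n$, and both sums telescope. ∎

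*Proof of Proposition 2:* By (11), $S^jPS^{-j}-P$ has rank at most $2j$, so $P$ is slow.

The matrix $R_L$ is a uniform operator-norm limit of polynomials in $T_L$, so its diagonal entries concentrate by Lemma 3. Moreover,

$$\|R_L-P\|_F^2\le\operatorname{tr}(R_L-P),\qquad \operatorname{tr}P=(n-|\Omega|)_+ .$$

Lemma 4 now gives $\mathbb E\sum_t(P_{tt}-\mathbb EP_{tt})^2=o(n)$. It also gives $\|R_L-P\|_F^2\le\eta_LN+o(N)$ in probability.

By Lemma 3, $n^{-1}\sum_{s\ne t}|W_{st}|^4\to0$ in probability for each of the countably many products whose intervals end at rational fractions of $n$. Choose a subsequence along which all these statements hold almost surely.

A slow diagonal matrix is approximated in normalized Frobenius norm by its averages over finitely many equal blocks. Hence every product in Definition 1 is approximated in that norm by linear combinations of the products $W$, with a common bound on the operator norms. Since $\sum|X_{st}|^4\le\|X\|^2\|X\|_F^2$, admissibility follows. ∎

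## Appendix C: Proof of Proposition 3

We keep the setting of Appendix B. Write $\langle X\rangle=\int_{\mu_1}^{\mu_2}\mathbb EX\,d\mu$. The symbol $o_\varepsilon$ denotes a quantity whose upper limit in modulus, as $N\to\infty$, tends to zero with $\varepsilon$.

### C.1 Behavior near the First Column

**Lemma 5.** *Uniformly in $\nu$ and in $0\le t\le2\varepsilon N$:*

1. $\langle|\log P_{00}-\mathbb E\log P_{00}|\rangle\to0$.
2. *$|k_0|^2$ is uniformly integrable with respect to $\langle\cdot\rangle$.*
3. *$\langle|P_{tt}-P_{00}|\rangle=o_\varepsilon$ and $\langle\min\{1,|k_t-k_0|\}\rangle=o_\varepsilon$.*

*Proof:* For fixed $L$, the entry $[R_L]_{00}$ concentrates and is bounded away from zero. Part 1 follows from Lemma 4.

Next,

$$\|(R_L-P)\delta_0\|^2\le[R_L]_{00}-P_{00}\le\log([R_L]_{00}/P_{00}).$$

So some polynomial $W$ in $T_L$ makes $\limsup_N\langle\|(P-W)\delta_0\|^2\rangle$ arbitrarily small. By (10), different entries of $(P-W)\delta_0$ are orthogonal random variables, so the same bound holds for $\langle|\mathbf 1^H(P-W)\delta_0|^2\rangle$. The variable $\mathbf 1^HW\delta_0$ has a bounded eighth moment by (10), Lemma 3 and (T5). This proves part 2.

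The same approximation and Lemma 3 give

$$\Big\langle\sum_{1\le s\le2\varepsilon N}\big(|P_{s0}|^2+|P_{n-s,0}|^2\big)\Big\rangle=o_\varepsilon .\tag{12}$$

Taking diagonal entries and row sums in (11), we find

$$P_{tt}-P_{00}=\frac1{P_{00}}\sum_{s=1}^t\big(|P_{s0}|^2-|P_{n-s,0}|^2\big),$$

$$|k_t-k_0|\le\frac{|k_0|}{P_{00}}\Big(\Big|\sum_{s=1}^tP_{s0}\Big|+\Big|\sum_{s=1}^tP_{n-s,0}\Big|\Big).$$

The entries $P_{s0}$ are orthogonal by (10), and $1/P_{00}$ is tight by Lemma 4. Part 3 follows from (12) and part 2. ∎

### C.2 The Off-Grid Model

Add uniform nodes one at a time. Suppose that there are $j<m_+$ nodes, and put $r=n-j$ and $K(z)=\sum_{s,t}P_{st}z^s\bar z^t$. This function is positive away from the nodes and vanishes to exactly second order at them. By (11),

$$(1-|z|^2)K(z)=|a(z)|^2-|za^\sharp(z)|^2 .$$

Letting $z$ tend to the circle gives

$$K(\zeta)=n|a(\zeta)|^2-2\operatorname{Re}\big(\zeta a'(\zeta)\overline{a(\zeta)}\big).$$

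Hence the only zeros of $a$ in the closed disc are simple zeros at the nodes. Write $a(z)=\varphi(z)\prod_{\zeta\in\Omega}(1-\bar\zeta z)$. On the circle,

$$\beta:=\frac K{|a|^2}=r-2\frac{d}{d\theta}\arg\varphi(e^{i\theta}),\tag{13}$$

so $\beta$ has mean $r$. Adding a node $\zeta$ multiplies $P_{00}$ by $1-1/\beta(\zeta)$. With $m\le m_+$ nodes, therefore,

$$\mathbb E\log P_{00}\le-\sum_{j<m}\frac{1+d_j}{n-j},\qquad d_j=\mathbb E\Big(\frac\beta r+\frac r\beta-2\Big)\ge0 .\tag{14}$$

We claim that $d_j\ge c$ for $\nu N/4\le j\le\nu N/2$. We may assume $d_j\le1$. Since $\log^2x\le x+1/x-2$, Lemma 2 and rotation invariance give $\mathbb E\log^2|a(\zeta)|\le C$. The function $\log a$ belongs to the Hardy space $H^2$ and is real at $0$. By Parseval's identity, $\mathbb E(\arg a(\zeta))^2\le C$ as well.

Let $I$ be an arc of angle $2\pi H/N$. The argument of $a$ jumps by $-\pi$ at each node, so by (13) its increment over $I$ is

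$$-\pi\big(|\Omega\cap I|-jH/N\big)+\frac12\int_I(r-\beta)\,d\theta .$$

Cauchy–Schwarz gives $\mathbb E|\beta-r|\le r\sqrt{d_j}$. For a large fixed $H$ and all large $N$, the fluctuation of the binomial count then yields

$$c\sqrt H\le\mathbb E\big||\Omega\cap I|-jH/N\big|\le C+H\sqrt{d_j}.$$

Choosing $H$ large enough proves the claim.

Now (14) gives $\mathbb E\log P_{00}\le\log(1-\nu/\mu)-c+o(1)$, uniformly on $[\mu_1,\mu_2]$. Choose the parameters so that $\nu/\mu_1=\alpha$. The entry $P_{tt}$ is nondecreasing in $n$, since the null spaces are nested. Average over $\mu\in[\mu_1,\mu_1+\eta]$ and use parts 1 and 3 of Lemma 5. At $\mu=\mu_1$ we obtain

$$\max_{t\le\varepsilon N}\mathbb EP_{tt}\le e^{-c}\Big(1-\frac\nu{\mu_1+\eta}\Big)+o_\varepsilon .$$

For small $\eta$, and then small $\varepsilon$, the right side stays strictly below $1-\alpha$. This proves the off-grid case.

### C.3 The On-Grid Model

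Put $f(\mu,\nu)=1-\nu/\mu$. We first show that

$$V(\mu,\nu)=\lim_Nn^{-1}\sum_t(\mathbb EP_{tt}-f)^2$$

exists. By Lemma 4, it suffices to replace $P$ by a polynomial in $T$.

In $\mathbb C^N$ we have $T=\Pi\Xi\Pi$, where $\Pi$ projects onto the first $n$ coordinates and $\Xi$ is diagonal in the Fourier basis with i.i.d. Bernoulli entries. Approximate $\Pi$ in normalized Frobenius norm by a fixed $[0,1]$-valued trigonometric polynomial in $U$. Since $U$ shifts the Fourier basis, the expectation of the resulting matrix is a trigonometric polynomial in $U$ that does not depend on $N$ for large $N$. So the limit exists. It is continuous by the rank-one observation in B.1.

Let $\mathcal E=\{(\alpha,\mu):V(\mu,\alpha\mu)=0\}$. Suppose that the zero set $Z$ of $V$ within some rectangle has positive measure. We will estimate $N\mathbb E|a_t|^2$ on $Z$ in two incompatible ways. Integrals without a displayed measure are with respect to $d\mu\,d\nu$.

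*Step 1: response to one more node.* Put $f_N=\mathbb EP_{00}$. Averaging part 3 of Lemma 5 over $t$ shows that $f_N\to f$ in $L^1(Z)$.

Adding the node $1$ subtracts $yy^H$ from $P$, where $y=k/\sqrt K$, or $y=0$ if $K=0$. Define $\chi_t=N\mathbb E'y_0\bar y_t$. Russo's formula and (10) give

$$-\partial_\nu\mathbb EP_{tt}=N\mathbb E'|y_t|^2 .\tag{15}$$

In particular, $\chi_0=-\partial_\nu f_N$ and $\int N\mathbb E'|y_t|^2\,d\nu\le1$.

The variables $N|y_0|^2$ are uniformly integrable, jointly in $(\mu,\nu,\Omega)$. On $\{K>\eta N\}$ this follows from part 2 of Lemma 5. For the complement, (11) gives

$$|y_0|^2\le\frac{|a(1)|^2}{K^{(n)}}=1-\frac{K^{(n-1)}}{K^{(n)}}\le\log\frac{K^{(n)}}{K^{(n-1)}} .$$

The sum over those $n$ with $K^{(n)}\le\eta N$ telescopes. By Lemma 2, its expectation is at most $C/\log(1/\eta)$.

Pass to a subsequence along which $\chi_0$ and $f_N$ converge weakly in $L^1$ of the rectangle. The limit of $f_N$ is absolutely continuous in $\nu$ for almost every $\mu$, and equals $f$ almost everywhere on $Z$. Its $\nu$-derivative therefore agrees with that of $f$ almost everywhere on $Z$. Hence

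$$\chi_0\rightharpoonup1/\mu\quad\text{in }L^1(Z).\tag{16}$$

We also have

$$\max_{t\le2\varepsilon N}\int|\chi_t-\chi_0|=o_\varepsilon .\tag{17}$$

Indeed, Lemmas 2 and 5 show that $N|y_0||y_t-y_0|=(N/K)|k_0||k_t-k_0|$ is small outside a set of small measure. On that set, use Cauchy–Schwarz, the uniform integrability of $N|y_0|^2$, and the bound following (15).

*Step 2: a lower bound.* Let $\xi_j$ be the indicator of $\omega^j\in\Omega$, and put

$$F_t=N^{-1/2}\sum_j(\xi_j-\nu)\omega^{-jt}.$$

By (10), $\mathbb E[P_{0t}(\xi_j-\nu)]=-\nu(1-\nu)\omega^{jt}\chi_t/N$. Since $P_{0t}=\sqrt{P_{00}}\,\bar a_t$,

$$\mathbb E\big[\sqrt N\,\bar a_t\sqrt{P_{00}}\,F_t\big]=-\nu(1-\nu)\chi_t .$$

Put $h=1/(\mu f)$. Expanding $\mathbb E|\sqrt Na_t+h\sqrt{P_{00}}F_t|^2\ge0$ gives

$$N\mathbb E|a_t|^2\ge2h\,\nu(1-\nu)\operatorname{Re}\chi_t-h^2\,\mathbb E\big[P_{00}|F_t|^2\big].$$

We have $\mathbb E|F_t|^2=\nu(1-\nu)$ and $\mathbb E|F_t|^4\le C$. By part 1 of Lemma 5, the last expectation tends to $\nu(1-\nu)f$ in $L^1(Z)$, uniformly in $t$.

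Combine this with (16), (17) and the uniform integrability of $\chi_0$. Uniformly in $1\le t\le2\varepsilon N$ and in sets $Z'\subset Z$ with $|Z\setminus Z'|=o_\varepsilon$,

$$\int_{Z'}N\mathbb E|a_t|^2\ge\int_Z\frac{\nu(1-\nu)}{\mu^2f}-o_\varepsilon .\tag{18}$$

*Step 3: response to fewer columns.* Let $\ell=\lfloor\varepsilon N\rfloor$. By (11), for $\ell\le t<2\ell$,

$$\sum_{s=0}^{\ell-1}\big|a^{(n-s)}_{t-s}\big|^2=P^{(n)}_{tt}-P^{(n-\ell)}_{t-\ell,t-\ell}.$$

On $Z_\varepsilon=Z\cap(Z+(\varepsilon,0))$, the expectation of the right side, averaged over $t$, tends to $f(\mu,\nu)-f(\mu-\varepsilon,\nu)$. Therefore

$$\frac1{\ell^2}\sum_{s,t}\int_{Z_\varepsilon}N\,\mathbb E\big|a_{t-s}^{(n-s)}\big|^2\longrightarrow\int_{Z_\varepsilon}\frac\nu{\mu(\mu-\varepsilon)} .$$

In each term, translate $\mu$ by $s/N$ and apply (18) to $Z'=Z\cap(Z_\varepsilon-(s/N,0))$. This is allowed because translation is continuous in $L^1$. Letting $\varepsilon\to0$ gives

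$$\int_Z\frac\nu{\mu^2}\ \ge\ \int_Z\frac\nu{\mu^2}\cdot\frac{1-\nu}{1-\nu/\mu}.$$

The last fraction exceeds $1$ because $\mu<1$. This contradiction shows that $\mathcal E$ is null.

### C.4 Heavy Padding

Fix $\alpha$. Let $A$ and $P$ belong to an off-grid Poisson set of mean $\alpha n$, and define $R_L$ with auxiliary size $2n$. Round each node to the nearest $N$th root of unity, where $n/N\to\mu$. Let $\tilde P$ be the resulting null-space projection.

Each entry of $A$ moves by $O(\mu)$, so $\|A\tilde P\|_F^2\le C\mu^2n|\Omega|$. Also $\operatorname{tr}\tilde P\ge\operatorname{tr}P$ and $I-R_L\le LA^HA/n$. Hence

$$\|P-\tilde P\|_F^2\le2\operatorname{tr}\big((I-P)\tilde P\big)\le2\operatorname{tr}(R_L-P)+CL\mu^2|\Omega| .$$

The rounded set is Bernoulli with parameter $1-e^{-\alpha\mu}+o(1)$. It can be coupled to the on-grid model with $O(\mu n)$ node changes in expectation. Choose $L$ large and then $\mu$ small. Lemma 4 and C.2 give $V(\mu,\alpha\mu)>0$ for all sufficiently small $\mu$. ∎

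## Appendix D: Mathematical Tools

For (T1)–(T3), see [13], [14]. The vector $g$ is standard Gaussian in a real Euclidean space, $g^r$ is defined as in Appendix A, and the functions are smooth and Lipschitz. For complex Gaussian vectors, (T2) acquires a fixed factor $1/2$, which we have suppressed.

**(T1)** For $p\ge2$, $\ \mathbb E|F-\mathbb EF|^p\le C_p\,\mathbb E|\nabla F|^p$.

**(T2)** $\operatorname{Cov}(F,H)=\int_0^1\mathbb E\langle\nabla F(g),\nabla H(g^r)\rangle\,dr$.

**(T3)** Let $X\in\mathbb R^d$ be centered, with a Stein kernel $\Gamma$, that is, $\mathbb E[X\phi(X)]=\mathbb E[\Gamma\nabla\phi(X)]$ for all $\phi$. If $X'\sim N(0,\Sigma)$, then

$$|\mathbb E\phi(X)-\mathbb E\phi(X')|\le C_d\|\nabla^2\phi\|_\infty\,\mathbb E\|\Gamma-\Sigma\| .$$

For (T4) and (T5), see [16]. Here $1<p<\infty$.

**(T4)** (M. Riesz) The projections onto intervals of Fourier coefficients are uniformly bounded on $L^p$ of the circle.

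**(T5)** If $\deg x<N$, then $N^{-1}\sum_j\sup_{I_j}|x|^p\le C_p\|x\|_{L^p}^p$. This follows by bounding the oscillation on $I_j$ by $\int_{I_j}|x'|$ and applying Bernstein's inequality.
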